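# Order-optimal cooperative circumnavigation of slowly deforming smooth shapes with one-bit sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algal blooms are seldom circular, and a robot can more easily tell whether it is inside one than how far away the edge is. Fonseca, Wei, Johansson and Johansen obtained bounded-error circumnavigation of a moving circle from distance measurements. We replace the circle by any simple closed curve of length at most $L$ and reach at least $\rho$, and the distance by one inside/outside bit per sample. The boundary must be sufficiently slow, the noise must be small, and the robots must start evenly spaced on a satellite contour accurate to a fixed fraction of $\rho$. We give an explicit, causal, speed-limited and collision-free protocol. For $L\ge30\rho$, its estimation error is optimal up to an absolute constant among deterministic protocols. So is its tracking error, among those that keep the robots spread out and circulating at a fixed fraction of full speed. Without noise, both errors are of order $\varepsilon^{2/3}$ as the boundary speed $\varepsilon$ tends to zero. For circles and at least three robots, one bit still gives errors linear in $\varepsilon$.

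## I. INTRODUCTION

A harmful algal bloom drifts and changes shape between two satellite passes. Surface robots can fill this gap by travelling around its boundary. To plan such a mission, one needs to know the accuracy that a team of given size, speed and sampling period can guarantee.

In [1, Theorem 1] the bloom is a circle whose centre and radius change at rates at most $\varepsilon_1$ and $\varepsilon_2$. The robots share exact signed distances to it. The errors in the centre, the radius and the distance to the boundary are bounded linearly in these rates, and the angles between the robots converge to $2\pi/n$. However, the controller uses the estimate from the next sampling instant. Two problems are left open there: shapes that are not close to a circle, and sensors that measure only the local concentration.

In [2], which builds on the point-target method of [3], the target is again a circle. In [4] a polygon is fitted to a static or slowly moving boundary, using local geometric measurements. In [5] one robot follows an unsteady level curve from continuous field readings. In [6] a team traces a moving and deforming curve without communication. However, each robot knows the nearest point of the curve, and even spacing is obtained for a steady curve. Moving boundaries are estimated from point measurements in [7] and [8], where performance is assessed numerically or experimentally. Optimality results for static boundaries appear in [9]–[12]. We know of no earlier matching upper and lower bounds for a moving boundary.

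The main contribution of this paper is to determine the optimal errors for general smooth shapes, under the restrictions listed in the abstract.

- Theorem 1 extends the theorem of [1] to shapes that need not be convex or star-shaped, using only a thresholded concentration.
- Theorem 2 keeps linear bounds and exact angles for circles, with the same sensor.
- Theorem 3 gives matching lower bounds, even for robots with local distance sensors. It also shows that, with sampled measurements, linear bounds are impossible for general shapes even with the exact distances of [1].

Bisection along transversal lines followed by interpolation, and lower bounds by hidden bumps, are standard in the static problem [10]–[12]. The shrinking search range is the zooming idea of [13]. What we add is a schedule in space and time that makes these tools optimal for a moving target and a circulating formation.

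### A. Notations

We write $\|\cdot\|$ for the Euclidean norm and $x^\perp$ for $x$ rotated counterclockwise by $\pi/2$. A *shape* is a compact set $\Omega$ bounded by a Jordan curve $\Gamma$, whose length is $|\Gamma|$. Its signed distance function $D_\Omega$ is negative inside. The metric
$$d(\Omega,\Omega')=\sup_p|D_\Omega(p)-D_{\Omega'}(p)|$$
dominates the Hausdorff distance between the shapes and between their boundaries. The letter $C$ and the symbol $O(\cdot)$ involve only absolute constants.

### B. Problem Definition

The robots must estimate the whole boundary, stay close to it, and travel around it with nearly equal spacing. We ask for the smallest errors that can be guaranteed.

### C. Outline

Section II sets up the model. Section III gives the protocols and their guarantees. Section IV proves the lower bounds, and Section V concludes.

## II. PROBLEM STATEMENT

A shape is *$\rho$-regular* if $\Gamma$ is a regular $C^1$ curve whose outward unit normal $\nu$ satisfies
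$$|\langle x'-x,\nu(x)\rangle|\le\|x'-x\|^2/(2\rho),\qquad x,x'\in\Gamma.\tag{1}$$
Equivalently, $\Gamma$ has reach at least $\rho$ [14, Theorem 4.18]: a disc of radius $\rho$ can roll along either side of it. Let $\gamma$ be the counterclockwise arclength parametrisation. We use these standard facts [14, Theorem 4.8], [15].

**(F1)** The tangent $\gamma'$ is $1/\rho$-Lipschitz and $|\Gamma|\ge2\pi\rho$. Points at distance $u$ along $\Gamma$ are at Euclidean distance at least $\min\{2u/\pi,2\rho\}$.

**(F2)** A point with $|D_\Omega(p)|<\rho$ is uniquely $p=\gamma(s)+y\nu(s)$ with $|y|<\rho$, and then $D_\Omega=y$ and $\nabla D_\Omega=\nu(s)$. We call $s$ its *coordinate*. Along Lipschitz paths, $\dot p=(1+ky)\dot s\gamma'+\dot y\nu$ with $|k|\le1/\rho$. On $\{|D_\Omega|\le\rho/2\}$, the map $p\mapsto\gamma(s)$ is 2-Lipschitz and $\nabla D_\Omega$ is locally $2/\rho$-Lipschitz.

Fix $\varepsilon>0$. A target $\Omega(t)$ is *admissible* if it is always $\rho$-regular, $|\Gamma(t)|\le L$, and
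$$d(\Omega(t),\Omega(t'))\le\varepsilon|t-t'|.\tag{2}$$
By Lemma 1 below, (2) holds when the boundary points move at speed at most $\varepsilon$. We write $D(p,t)=D_{\Omega(t)}(p)$.

Let $\psi(\phi)=(\cos\phi,\sin\phi)$ and $\sigma(\phi)=\max_{x\in\Omega}\langle x,\psi(\phi)\rangle$. The *centre* (Steiner point) and *radius* of a shape are
$$\mathbf c=\frac1\pi\int_0^{2\pi}\sigma\psi\,d\phi,\qquad r=\frac1{2\pi}\int_0^{2\pi}\sigma\,d\phi.\tag{3}$$
They are Lipschitz with respect to $d$, with constants $4/\pi$ and $1$. For discs they have their usual meaning, and $d=\|\mathbf c-\mathbf c'\|+|r-r'|$. Thus the targets of [1] satisfy (2) with $\varepsilon=\varepsilon_1+\varepsilon_2$.

There are $n\ge1$ agents with dynamics $\dot p_i=u_i$ and $\|u_i\|\le v$. Put $D_i^b(t)=D(p_i(t),t)$. At times $0,\Delta,2\Delta,\dots$, this number is perturbed by arbitrary noise of size at most $\eta\ge0$. We distinguish three sensors:

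- a *one-bit sensor* reports the sign of the result;
- a *local distance sensor* reports the result clipped to $[-\rho,\rho]$;
- a *full distance sensor* reports the result itself.

If the bloom is the set where the concentration exceeds a threshold, a concentration probe is a one-bit sensor.

As in [1], agents know their positions, share their readings, and receive an initial satellite estimate $\hat\Omega_0$. A *protocol* is a deterministic causal rule producing the inputs and the estimates $\hat\Omega,\hat{\mathbf c},\hat r$. It may use all the parameters above.

**Definition 1 (Circumnavigation).** The agents circumnavigate the target at *pace* $\kappa\in(0,1]$ if, from some time $t_0$ on, $|D_i^b|<\rho$ and the following hold.

1. They circulate counterclockwise: for each $i$,
$$\liminf_{t\to\infty}\frac1t\int_{t_0}^t\langle u_i,\nabla D(p_i,t')^\perp\rangle\,dt'\ge\kappa v.$$
2. There are points $q_i\in\Gamma(t)$ in counterclockwise order, with $\|p_i-q_i\|\le2|D_i^b|$, such that $\beta_i\ge\pi/n$. Here $\beta_i$ is $2\pi/|\Gamma(t)|$ times the length of the arc from $q_i$ to $q_{i+1}$.

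Spacing is therefore measured on the true boundary.

**Problem 1.** Achieve circumnavigation of every admissible target, with $\beta_i$ close to $2\pi/n$ and with the smallest possible ultimate bounds on $d(\hat\Omega,\Omega)$, $\|\hat{\mathbf c}-\mathbf c\|$, $|\hat r-r|$ and $|D_i^b|$.

## III. MAIN RESULTS

The answer involves four lengths,
$$A=\frac{L^2}{\rho n^2},\qquad S=\Big(\frac{\varepsilon\Delta L}{n\sqrt\rho}\Big)^{2/3},\qquad V=\frac{\varepsilon L}{nv},\qquad P=\frac{(v\Delta)^2}{\rho}.$$
They account for the gaps between agents, the limited number of samples, the travel time, and the bending of the boundary between samples. Define
$$\mathcal E=\eta+\varepsilon\Delta+\min\{A,\max\{S,V\}\},\qquad \mathcal T=\eta+\varepsilon\Delta+\min\{A,S,P\}.\tag{4}$$
Clearly $\mathcal T\le\mathcal E$. Since $S^3=PV^2$, equality holds if $\min\{A,S,P\}$ is $A$ or $S$. Otherwise this minimum is $P$, and $S\le V$, so $\mathcal E\le\mathcal T+V$. Hence
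$$\mathcal E>2\mathcal T\quad\Longrightarrow\quad P\le\mathcal T\ \text{ and }\ \mathcal E\le2V.\tag{5}$$

### A. The protocol

Choose the unit of length so that $\rho=1$. Let $\theta=2^{-10}$, let $K$ be a large absolute constant, and let $c_0$ be a small one. Put $a_*=K\mathcal T$ if $\mathcal E>2\mathcal T$, and $a_*=K\mathcal E$ otherwise. The protocol runs in rounds $k=0,1,\dots$, with parameters
$$a=\max\{2^{-k}Kc_0,a_*\},\quad\delta=\max\{a,K\mathcal E\},\quad\ell=\max\{v\Delta,a\},\quad\tau=\Delta\Big\lceil\frac{10\ell}{v\Delta}\Big\rceil.\tag{6}$$
These are nonincreasing in $k$, and the first three at most halve from one round to the next. Each move takes one *tick* of duration $\tau$, and $10\ell\le v\tau\le11\ell$.

During a round the estimate $\hat\Omega$ is fixed, and $\hat{\mathbf c},\hat r$ are its centre and radius. Its boundary is the *frame*, of length $\Lambda$. Coordinates and normals refer to the frame. A round is *coarse* if $a=\delta$ and *fine* if $a<\delta$. All coarse rounds precede all fine ones.

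**Stations.** Let $s_1<\dots<s_n<s_1+\Lambda$ be the coordinates of the agents at the start of the round. Put
$$o_i=s_1+(i-1)\Lambda/n-s_i,\qquad J=1+\lceil2\max_i|o_i|/\ell\rceil.$$
The round has $J+Q$ *cycles*, each consisting of an advance and a probe. In each of the first $J$ cycles, the coordinate of agent $i$ increases by the *step* $\ell+o_i/J$. This makes the spacing exactly $\Lambda/n$. In the last $Q$ cycles all agents use a common step.

- If $\Lambda/n\le\theta\sqrt\delta$, then $Q=1$, $h=\Lambda/n$, and the step is $\ell$.
- Otherwise, $Q$ is the least power of two with $h:=\Lambda/(nQ)\le\min\{\ell,\theta\sqrt\delta\}$. The step is the least odd multiple of $h$ that is at least $\ell$.

Every step lies in $[\ell/2,3\ell]$. Odd numbers are invertible modulo $Q$, so the last $Q$ cycles visit every point of a uniform grid of spacing $h\le\theta\sqrt\delta$.

**Advance.** In a coarse round, the agent returns along its normal to the frame in one tick, then follows the frame to its next coordinate in another. In a fine round, it continues for one tick along the straight line through its last two fixes (defined next), until it reaches its next coordinate. In both cases the coordinate grows linearly in time during the forward move.

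**Probe.** For $j=1,\dots,12$, the agent reads its bit and moves $2^{1-j}a$ along its normal. It moves outwards if the bit says inside, and inwards otherwise. Its final position is a *fix*.

**Update.** Let $\Pi(s)$ be the $\Lambda$-periodic piecewise linear curve whose value at each grid point is the fix made there in the last $Q$ cycles. The next frame is the moving average
$$\tilde\gamma=\varphi_H*\Pi,\qquad\varphi_H(u)=H^{-2}\max\{H-|u|,0\},\qquad H=\sqrt\delta/8.\tag{7}$$
If the next round is coarse, the present one ends with an extra tick, in which the agents slide along their present normals onto the new frame.

**Remark 1.** Each agent can reproduce all these computations from the broadcast bits. No positions are exchanged and no optimisation problem is solved.

### B. General shapes

**Theorem 1.** *There are absolute constants $K,c_0,C>0$ with the following property. Let the target be admissible and the sensors be one-bit. Let the agents start equally spaced on the boundary of a $\rho$-regular shape $\hat\Omega_0$, and assume*
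$$d(\hat\Omega_0,\Omega(0))\le c_0\rho,\qquad\mathcal E\le c_0\rho,\qquad\varepsilon L\le c_0\rho v.\tag{8}$$
*Then the protocol is well defined, respects the speed limit, and circumnavigates the target at pace $10^{-3}$. At all times*
$$\|p_i-p_j\|\ge\min\{|\Gamma(t)|/(4n),\ \rho/130\},\qquad i\ne j.\tag{9}$$
*After a finite time,*
$$d(\hat\Omega,\Omega)+\|\hat{\mathbf c}-\mathbf c\|+|\hat r-r|\le C\mathcal E,\qquad|D_i^b|\le C\mathcal T,\qquad\Big|\beta_i-\frac{2\pi}n\Big|\le\frac{C\mathcal E}\rho.\tag{10}$$

We need three geometric lemmas.

**Lemma 1.** *If the boundaries of two shapes have parametrisations $\gamma_1,\gamma_2$ on a common circle with $\|\gamma_1-\gamma_2\|_\infty\le b$, then $d(\Omega_1,\Omega_2)\le b$.*

*Proof.* The unsigned distances differ by at most $b$. If the signs at $p$ are opposite, the winding numbers about $p$ differ. The linear homotopy then passes through $p$, so $p\in[\gamma_1(s),\gamma_2(s)]$ for some $s$. The two unsigned distances therefore sum to at most $b$. ∎

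**Lemma 2.** *Let $\Omega_1,\Omega_2$ be $\varrho$-regular, with signed distances $D_1,D_2$ and $d(\Omega_1,\Omega_2)\le\delta\le\varrho/16$. Let $\gamma,\nu$ belong to $\Omega_1$.*

*(a) On $\{|D_1|\le\varrho/8\}$ we have $\|\nabla D_2-\nabla D_1\|\le4\sqrt{\delta/\varrho}$.*

*(b) Along each segment $\gamma(s)+y\nu(s)$, $|y|\le\varrho/8$, the function $D_2$ has slope in $[1/2,1]$ and vanishes at exactly one point $g(s)$.*

*(c) The map $g$ is a bijective counterclockwise Lipschitz parametrisation of $\Gamma_2$, with $\big|\|g'\|-1\big|\le18\delta/\varrho$ almost everywhere.*

*Proof.* The function $F=D_2-D_1$ satisfies $|F|\le\delta$. Its gradient is $4/\varrho$-Lipschitz on the ball of radius $\sqrt{\delta\varrho}\le\varrho/4$ about any point considered. Taylor's formula gives $\sqrt{\delta\varrho}\,\|\nabla F\|\le4\delta$, which is (a).

If $\alpha$ is the angle between the two gradients, the slope in (b) is $\cos\alpha\ge1-8\delta/\varrho\ge1/2$. Since $|F|\le\delta$, there is a unique zero $y=f(s)$, and $|f|\le\delta$.

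The slope bound makes $f$ Lipschitz, and (F2) makes $g$ a bijection onto $\Gamma_2$. Finally, $g'=(1+kf)\gamma'+f'\nu$ is orthogonal to $\nabla D_2$. Hence $g'=\frac{1+kf}{\cos\alpha}\nabla D_2^\perp$, which gives (c). ∎

The next lemma shows that the regularity of the frame does not deteriorate from round to round.

**Lemma 3.** *Let $\Omega$ be 1-regular and $0<H\le1/100$. Let $g$ be a bijective counterclockwise Lipschitz parametrisation of $\Gamma$ with $\big|\|g'\|-1\big|\le H$. If $\Pi$ is continuous on the same circle and $\|\Pi-g\|_\infty\le H^2$, then $\tilde\gamma=\varphi_H*\Pi$ bounds a $1/130$-regular shape $\tilde\Omega$ with $d(\tilde\Omega,\Omega)\le4H^2$.*

*Proof.* Fix $s$, and let $T,\nu$ be the unit tangent and normal at $g(s)$. By (F1),
$$\|g'(s+u)-T\|\le H+2|u|.\tag{11}$$
Thus $\|\Pi(s+u)-g(s)-uT\|\le4H^2$ for $|u|\le H$. The kernel reproduces affine functions, $\int|\varphi_H'|=2/H$, and $\tilde\gamma''(s)=H^{-2}(\Pi(s+H)-2\Pi(s)+\Pi(s-H))$. Therefore
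$$\|\tilde\gamma(s)-g(s)\|\le4H^2,\qquad\|\tilde\gamma'(s)-T\|\le8H,\qquad\|\tilde\gamma''(s)\|\le16.$$
In particular, $\tilde\gamma$ has a unit normal $\tilde\nu$ at $s$ within $16H$ of $\nu$.

Let $s'$ be at circular distance $u>0$ from $s$, and put $z=\tilde\gamma(s')-\tilde\gamma(s)$. If $u\le H$, then $\|z\|\ge(1-16H)u\ge u/2$ and $|\langle z,\tilde\nu\rangle|\le8u^2\le32\|z\|^2$.

If $u>H$, then $z_0=g(s')-g(s)$ satisfies $\|z_0\|\ge0.6H$ by (F1), and $\|z-z_0\|\le8H^2$. Hence $\|z\|\ge H/2$ and $\|z_0\|\le1.2\|z\|$. By (1),
$$|\langle z,\tilde\nu\rangle|\le\tfrac12\|z_0\|^2+8H^2+16H\|z\|\le65\|z\|^2.$$
So $\tilde\gamma$ is injective and satisfies (1) with $\rho=1/130$. Lemma 1 bounds the distance. ∎

*Proof of Theorem 1.* We work with $\rho=1$. We choose $K$ first and $c_0$ afterwards, so that $1/K$, $c_0$ and $\delta\le Kc_0$ are as small as required. Since $a\ge K\mathcal T$ and $\varepsilon\le c_0v$, we have $\eta\le a/K$ and $\varepsilon\tau\le11(1/K+c_0)a$. In particular,
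$$\eta+\varepsilon\tau\le\theta a/200.\tag{12}$$

We show by induction that the following hold at the start of every round, with $C_1=3\cdot10^4$.

- **(I1)** $\hat\Omega$ is $1/130$-regular and $d(\hat\Omega,\Omega)\le\delta/2$.
- **(I2)** $\max_i|o_i|\le C_1\Lambda\delta$, and consecutive coordinates differ by at least $0.9\Lambda/n$.
- **(I3)** The agents are on the frame if the round is coarse, and at their last fixes if it is fine.

Round 0 is coarse, and these hold by hypothesis. Parts 1 to 4 below carry out the induction step, and part 5 derives the conclusions.

**1) The target moves little during a round.** Lemma 2 and (I1) give $6\le\Lambda\le2L$. The round is scheduled to last at most $15(J+Q)\tau$. By (I2) and (8),
$$\varepsilon\tau J\le2\varepsilon\tau+44C_1c_0\delta.$$

Suppose $Q>1$. Then $A>\theta^2\delta/4\ge\theta^2K\mathcal E/4\ge\mathcal E$, so (4) forces $S,V\le\mathcal E\le\delta/K$. By minimality, $Q\le4L/(n\min\{\ell,\theta\sqrt\delta\})$. If $\ell\le\theta\sqrt\delta$, this gives
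$$\varepsilon\tau Q\le44V\le44\delta/K.$$
Otherwise $\ell=v\Delta$, because $a\le\delta\le\theta\sqrt\delta$. Then $\tau=10\Delta$ and
$$\varepsilon\tau Q\le\frac{40S^{3/2}}{\theta\sqrt\delta}\le\frac{40\delta}{\theta K^{3/2}}.$$
In every case, including $Q=1$, the choice of constants ensures
$$15(J+Q)\varepsilon\tau\le\theta\delta.\tag{13}$$

Hence $d(\hat\Omega,\Omega(t))\le\delta$ throughout the round. Lemma 2, with $\varrho=1/130$, parametrises $\Gamma(t)$ over the frame by a map $g_t$. Moreover,
$$\big|\|g_t'\|-1\big|\le2340\delta\le H\le10^{-3},\qquad\|\nabla D-\nabla D_{\hat\Omega}\|\le10^{-3},\tag{14}$$
where the second bound holds within distance $\varrho/8$ of the frame.

**2) Probes are accurate.** Suppose a probe starts with $|D_i^b|\le a$. It travels less than $2a$, so $|D_i^b|\le4a$ throughout.

Let $x_*$ be the boundary point on the agent's normal at the start of the probe, and let $e_j$ be the distance to $x_*$ after $j$ moves. Lemma 2(b) gives $e_0\le2a$. It also shows that a move is directed towards $x_*$ whenever the current distance exceeds $\zeta=2\eta+24\varepsilon\tau$. Thus either $e_j=|e_{j-1}-2^{1-j}a|$ or $e_j\le\zeta+2^{1-j}a$. By induction, $e_j\le2^{1-j}a+\zeta$. With (12), the fix $x$ satisfies
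$$|D(x,t)|\le2^{-11}a+\zeta+32\varepsilon\tau\le\theta a\tag{15}$$
when it is made and for the following 20 ticks.

**3) Advances keep $|D_i^b|\le a$.** We use induction on cycles, together with part 2. In a coarse round the claim follows from $d(\hat\Omega,\Omega)\le\delta=a$, from (15), and from the monotonicity of $D$ along normals.

In a fine round, $\mathcal E>2\mathcal T$. By (5), $(v\Delta)^2\le a/K$, and so $\ell^2\le\theta a$. Let $x^-,x$ be the last two fixes of the agent. Every round has at least two cycles, so they were made in this round or the previous one. By (15), both satisfy $|D|\le2\theta a$ from the time $x$ was made until the end of the advance.

In the frame used when $x$ was made, their coordinates differ by a step in $[\ell/2,6\ell]$. By Lemma 2, at that time they lie within $4\theta a\le4\theta\ell$ of the ends of a counterclockwise arc of $\Gamma$ of length $\lambda\in[0.49\ell,6.1\ell]$. If $T$ is the tangent at the forward end, then
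$$\|(x-x^-)/\lambda-T\|\le\lambda/2+8\theta/0.49\le0.02.$$
So $\lambda'=\|x-x^-\|$ lies in $[0.4\ell,7\ell]$, and $e=(x-x^-)/\lambda'$ is within $0.04$ of $T$.

The time at which $x$ was made belongs to the present round, possibly as its first instant. Since $\ell$ is small, (14) and (F2) show that $e$ is within $0.05$ of $\nabla D_{\hat\Omega}^\perp$ along the segment $x+ue$, $0\le u\le4\ell$. Hence $ds/du\in[3/4,4/3]$ there. The next coordinate is reached for some $u\in[3\ell/8,4\ell]$, at speed at most $4\ell/\tau\le v$.

At any time $t$ of the advance, the function $u\mapsto D(x+ue,t)$ has a 2-Lipschitz derivative on $[-\lambda',4\ell]$. Linear extrapolation from $u=-\lambda'$ and $u=0$ gives
$$|D(x+ue,t)|\le2\theta a(1+2u/\lambda')+u(u+\lambda')\le42\theta a+44\ell^2\le a.$$

**4) The update restores (I1)–(I3).** Let $t$ be any time in the round. By (13) and (15), each fix of the round has $|D(x,t)|\le2\theta\delta$. It therefore lies within $4\theta\delta$ of the corresponding value of $g_t$. By (11), linear interpolation of $g_t$ on the grid has error at most $h(H+2h)\le\theta\delta$. So
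$$\|\Pi-g_t\|_\infty\le5\theta\delta\le H^2.$$
By Lemma 3, the new estimate $\hat\Omega^+$ is $1/130$-regular and $d(\hat\Omega^+,\Omega(t))\le\delta/16$. As $\delta^+\ge\delta/2$, this gives (I1).

Now apply Lemma 2 to $\hat\Omega$ and $\hat\Omega^+$, which are at distance at most $2\delta$. Put $\mu=4680\delta$. The agents' equally spaced normals cut the new frame, in order, into arcs of length between $(1-\mu)\Lambda/n$ and $(1+\mu)\Lambda/n$. These lengths are within $3\mu\Lambda^+/n$ of $\Lambda^+/n$, so the offsets $o_i$ of the cut points are at most $3\mu\Lambda^+$ in size. Each agent is within $2(\theta a+\delta/16)\le\delta/4$ of its cut point.

If the next round is coarse, then $\delta=a$ and the agents slide to the cut points. Thus (I2) and (I3) hold.

If it is fine, the agents stay at their fixes. By (F2), their gaps and offsets differ from those of the cut points by at most $\delta$. By (5) and (8),
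$$\delta\le2K\mathcal E\le4KV\le4Kc_0/n,$$
which is a small fraction of $\Lambda^+/n$. Again (I2) and (I3) hold.

**5) Conclusions.** Every move not already checked has length at most $3\ell\le v\tau$, so the speed limit holds. We have shown that $d(\hat\Omega,\Omega)\le\delta$ and $|D_i^b|\le4a$. After finitely many rounds, $\delta=K\mathcal E$ and $a=a_*\le2K\mathcal T$. With (3), this proves the first two bounds in (10).

Throughout a round, each coordinate gap is a convex combination of its initial value and $\Lambda/n$. It is therefore at least $0.9\Lambda/n$ and within $2C_1\Lambda\delta$ of $\Lambda/n$. Facts (F1) and (F2) for the frame give $\|p_i-p_j\|\ge\min\{0.9\Lambda/(\pi n),1/130\}$, and (9) follows from (14).

Take $q_i=g_t(s_i(t))$. Lemma 2(b) gives $\|p_i-q_i\|\le2|D_i^b|$. By (14), $\beta_i\ge\pi/n$ and $|\beta_i-2\pi/n|\le C\delta$.

Finally, each forward move has length at least $3\ell/8$ and direction within $0.06$ of $\nabla D^\perp$. It contributes at least $\ell/3$ to the integral in Definition 1. The normal moves of a cycle, including a possible slide, have total length at most $5\ell$. By (14), they subtract at most $\ell/200$. So each cycle gains at least $\ell/4$ in time at most $15\tau\le165\ell/v$. Cycle durations are bounded, so the pace is at least $1/660$. ∎

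### C. Circles

For a circular target we use (6) with $a_*=K(\eta+\varepsilon\Delta)$ and $\delta=a$, and keep the estimate a disc. The agents are at $\hat{\mathbf c}+(\hat r+y_i)\psi_i$, where the unit vectors $\psi_i$ are equally spaced.

A round consists of a forward move of length $\ell$ along the frame, a probe, and one final tick. In that tick the $\psi_i$ stay fixed, while $(\hat{\mathbf c},\hat r,y_i)$ move linearly to
$$\Big(\hat{\mathbf c}+\frac2n\sum_jy_j\psi_j,\quad\hat r+\frac1n\sum_jy_j,\quad0\Big).\tag{16}$$

**Theorem 2.** *Let $n\ge3$ and let the sensors be one-bit. Let the target be a disc with $r\ge\rho$, $\|\dot{\mathbf c}\|\le\varepsilon_1$ and $|\dot r|\le\varepsilon_2$, and put $\varepsilon=\varepsilon_1+\varepsilon_2$. Assume $\varepsilon\le c_0v$ and $\eta+\varepsilon\Delta\le c_0\rho$. Let the agents start equally spaced on the boundary of a disc $\hat\Omega_0$ with $d(\hat\Omega_0,\Omega(0))\le c_0\rho$.*

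*Then they circumnavigate the target at pace $10^{-3}$ within the speed limit, and (9) holds. The angles between consecutive agents, seen from $\hat{\mathbf c}$, equal $2\pi/n$ at all times. After a finite time,*
$$\|\hat{\mathbf c}-\mathbf c\|+|\hat r-r|\le K(\eta+\varepsilon\Delta),\qquad|D_i^b|\le4K(\eta+\varepsilon\Delta).$$

*Proof.* Take $\rho=1$. Inequality (12) still holds, so the target moves by at most $\theta a$ in the 14 ticks of a round. Assume inductively that $d(\hat\Omega,\Omega)\le a/2$ at the start of the round. Then part 2 above applies.

Let $(\mathbf c,r)$ be the true disc at the end of the round. At the fix of agent $i$, its signed distance differs from $\hat r+y_i-\langle\mathbf c-\hat{\mathbf c},\psi_i\rangle-r$ by at most $a^2\le\theta a$. By (15),
$$y_i=(r-\hat r)+\langle\mathbf c-\hat{\mathbf c},\psi_i\rangle+\xi_i,\qquad|\xi_i|\le2\theta a.$$
For $n\ge3$ we have $\sum\psi_i=0$ and $\sum\psi_i\psi_i^\top=\frac n2I$. So (16) leaves a centre error of at most $4\theta a$ and a radius error of at most $2\theta a$. This closes the induction. By convexity, $d(\hat\Omega,\Omega)\le a$ also during the final tick, and $|D_i^b|\le4a$ throughout.

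In the final tick the centre moves by at most $0.51a$. The radial moves of a round total at most $4a$. Hence the speed limit holds, and each round contributes at least $0.99\ell-0.52a\ge\ell/4$ to the integral in Definition 1. The angles are equal by construction. The remaining claims follow as in part 5. ∎

**Remark 2.** If exact distances are also available, as in [1], the two rates can be separated. Suppose two discs within $a$ of the estimate give the same readings. Then $\langle\mathbf c-\mathbf c',\psi_i+O(a)\rangle+r-r'=0$ for all $i$. Multiplying by $2\psi_i/n$ and summing gives $\|\mathbf c-\mathbf c'\|\le O(a)\|\mathbf c-\mathbf c'\|$, so the discs coincide. Each sample thus determines the target. Holding that value until the next sample gives errors of at most $\Delta\varepsilon_1$ in the centre and $\Delta\varepsilon_2$ in the radius.

## IV. OPTIMALITY RESULTS

In this section an *error* means its limit superior as $t\to\infty$.

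**Theorem 3.** *Let $L\ge30\rho$ and $\mathcal E\le\rho$. Consider any deterministic causal protocol with local distance sensors, an exact satellite image, and any initial positions.*

*(i) Each of the errors $d(\hat\Omega,\Omega)$, $\|\hat{\mathbf c}-\mathbf c\|$ and $|\hat r-r|$ is at least $\mathcal E/C$ for some admissible target.*

*(ii) If the protocol circumnavigates every stationary admissible disc at pace $\kappa$, then the error $\max_i|D_i^b|$ is at least $\mathcal T/C_\kappa$ for some admissible target. Here $C_\kappa$ depends only on $\kappa$.*

*(iii) With full distance sensors, (i) and (ii) hold with $\mathcal T$ in place of $\mathcal E$ and with constants that also depend on $L/\rho$.*

*(iv) With either sensor, each of the four errors is at least $(\eta+\varepsilon\Delta)/4$ for some admissible circular target. For some such target of constant radius, the error $|D_1^b|$ is at least $\varepsilon\Delta/4$.*

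A bit can be computed from a distance reading, so these bounds also apply to one-bit sensors.

*Proof.* Take $\rho=1$. Let $\Omega_0$ be the disc of radius $R=L/10\ge3$ about the origin. The *reference run* is the run of the protocol on the stationary target $\Omega_0$ without noise.

Call an admissible target *hidden* if it starts at $\Omega_0$ and can produce the same readings along the reference run. By causality it then produces the same trajectories and estimates. If a quantity differs by $b$ between the two targets at arbitrarily late times, its error is at least $b/2$ for one of them. We first construct hidden discs and then hidden bumps.

**1) Discs.** Put $\lambda(t)=\min\{\varepsilon t,\ \eta+\varepsilon\operatorname{dist}(t,\Delta\mathbb Z)\}$. This function is $\varepsilon$-Lipschitz, at most 1, and at most $\eta$ at sampling times. It equals $\eta+\varepsilon\Delta/2$ at late midpoints between samples. Enlarging the radius by $\lambda(t)$, or translating the disc by $\lambda(t)$ in a fixed direction, gives a hidden target. These two targets prove the first claim of (iv).

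For the second claim, translate the disc by $\varepsilon\operatorname{dist}(t,\Delta\mathbb Z)$. In each sampling interval, choose the direction away from the position of agent 1 at the midpoint. This increases $D_1^b$ there by $\varepsilon\Delta/2$.

**2) Bumps.** Let $\delta>0$ be small. Starting at polar angle 0, divide $\Gamma_0$ into $m$ equal *cells* of length $w\in[100\sqrt\delta,200\sqrt\delta]$, with $m$ divisible by 8. On any chosen set of cells, increase the polar radius by
$$f(s)=\lambda\sin^2(\pi s/w),\qquad0\le\lambda\le\delta,$$
where $s$ is arclength from the start of the cell.

We have $|f'|\le0.04\sqrt\delta$ and $|f''|\le0.002$. So the first two derivatives of the arclength parametrisation of $\Gamma_0$ change by at most $0.01$. A chord $z$ between points at parameter distance $u$ then satisfies
$$\|z\|\ge0.62u,\qquad|\langle z,\nu\rangle|\le\tfrac12(\tfrac13+0.01)u^2\le\tfrac12\|z\|^2.$$
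The new shape is therefore 1-regular, and its length is at most $L$. By Lemma 1, (2) holds if $\lambda$ is $\varepsilon$-Lipschitz in time.

A reference sample at $p$ with $|D_{\Omega_0}(p)|<2$ *blocks* the cell containing its radial projection and the two adjacent cells. We claim that bumps on unblocked cells change no reading.

If $|D_{\Omega_0}(p)|\ge2$, the reading stays clipped. Otherwise the radial projection is still on the boundary, and for interior $p$ it is still a nearest point. For exterior $p$ at distance $y$, a bump point $x$ is at angular distance $\phi\ge w/R$, so
$$\begin{aligned}\|p-x\|^2&=(y-f)^2+4(R+y)(R+f)\sin^2(\phi/2)\\&\ge y^2-2y\delta+\frac{R+y}R\Big(\frac{2w}\pi\Big)^2\ \ge\ y^2.\end{aligned}\tag{17}$$
This proves the claim. We obtain a hidden target by raising and lowering bumps in disjoint time windows, using cells that are not blocked during the window concerned.

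**3) Estimation.** Let $\delta=c\min\{A,\max\{S,V\}\}\le c$, with $c$ a small absolute constant. Consider a window of length $W=2\delta/\varepsilon$. Each agent takes at most $1+W/\Delta$ samples in it.

The agent's path also splits into at most $1+10vW/w$ pieces of length at most $w/10$. Blocking samples have $\|p\|\ge R/3$, where radial projection is 3-Lipschitz. So each piece blocks at most four cells. The number $N$ of blocked cells thus satisfies
$$\frac Nm\le\frac{4nw}{2\pi R}\Big(1+\min\Big\{\frac W\Delta,\frac{10vW}w\Big\}\Big)\le C\Big[\Big(\frac\delta A\Big)^{1/2}+\min\Big\{\Big(\frac\delta S\Big)^{3/2},\frac\delta V\Big\}\Big]\le\frac18.$$

At least $m/8$ cells in the sector $|\phi|\le\pi/4$ are therefore unblocked. Raise bumps on them to height $\delta$, then lower them. At the peak, $\sigma\ge R+f$ and $\int f\,d\phi\ge\pi\delta/8$. Also $\sigma=R$ wherever $\cos\phi\le0$, because $(R+\delta)/\sqrt2<R$.

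By (3), both $r$ and the first coordinate of $\mathbf c$ increase by at least $\delta/16$. In particular, the shape is at distance at least $\delta/16$ from $\Omega_0$. Repeating this in successive windows and combining with (iv) proves (i).

**4) Tracking.** Let $\delta=c\min\{A,S,P\}$, with $c$ small in terms of $\kappa$. If $\delta<\varepsilon\Delta$, then (iv) already gives (ii). So assume $U:=\delta/\varepsilon\ge\Delta$. By (iv), it suffices to find a target with tracking error at least $\delta/4$. We may thus assume that eventually $|D_i^b|<\delta/4$ for all $i$ in the reference run.

Let $s_i$ be $R$ times the lifted polar angle of agent $i$. Eventually
$$|\dot s_i-\langle u_i,\nabla D^\perp\rangle|\le\delta v,\qquad|\dot s_i|\le2v.$$
By Definition 1, the $s_i$ advance by at least $n\kappa vU/2$ in total on infinitely many intervals $[jU,(j+1)U]$. On each such interval, at least $\kappa n/8$ agents advance by at least $\kappa vU/4$.

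The radial projections of the agents are separated by arcs of length at least $\pi R/n-4\delta\ge R/n$. Here we used Definition 1 and $\delta\le\sqrt\delta\le\sqrt cL/n$. So the advancing agents sweep disjoint arcs of length
$$b=\min\{\kappa vU/4,\ R/n\}.$$
Since $vU\ge\sqrt P$ and $L/n=\sqrt A$, we have $b\ge4w$ for small $c$. These arcs contain at least $\kappa nb/(16w)$ whole cells.

At most $12nU/\Delta$ cells are blocked during $[(j-1)U,(j+2)U]$. The ratio of the two counts is
$$\frac{\kappa b\Delta}{192wU}\ge\frac1C\min\Big\{\kappa^2\Big(\frac P\delta\Big)^{1/2},\ \kappa\Big(\frac S\delta\Big)^{3/2}\Big\}>1.$$
Hence some swept cell is unblocked. Raise a bump on it during the first third of this window, hold it at height $\delta$ during the second, and lower it during the third.

The bump has height at least $\delta/2$ on the middle half of the cell. When the agent crosses the central ray of the cell, the disc of radius $\delta/4$ about it therefore lies in the target, so $D_i^b\le-\delta/4$. Using infinitely many disjoint windows proves (ii).

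**5) Full distance sensors.** Take $w\in[100\sqrt{R\delta},200\sqrt{R\delta}]$ instead. Let every sample block three cells, assigning any direction to the origin. Then (17) holds for all $y\ge0$.

Allow $c$ and $C$ to depend on $R$. Part 4 is unchanged. Part 3, using only the count of samples, works with $\delta=c\min\{A,S\}$. Since $\mathcal T\le\eta+\varepsilon\Delta+\min\{A,S\}$, this proves (iii). ∎

**Remark 3.** Let $\eta=0$ and $\varepsilon\to0$, with the other parameters fixed. Then $\mathcal E$ and $\mathcal T$ are both asymptotic to $S$, which is of order $\varepsilon^{2/3}$. So the linear bounds of [1] cannot be extended to all admissible targets by a deterministic sampled protocol, even with exact distances.

**Remark 4.** The bound on $|D_i^b|$ in [1] is written as $K_3\varepsilon_2$. By Theorem 3(iv), a causal sampled protocol cannot avoid a term in $\varepsilon_1$. This is why Theorem 2 involves $\varepsilon_1+\varepsilon_2$ in that bound.

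## V. CONCLUSIONS

Under conditions (8) and for $L\ge30\rho$, the optimal deterministic estimation and tracking errors are $\mathcal E$ and $\mathcal T$, up to absolute constants. The tracking statement concerns protocols that circumnavigate at pace $10^{-3}$. One explicit protocol attains both with one-bit sensors, so local distance sensors can improve them only by a constant factor.

Unlike [1], we require an accurate initial image and deployment on its contour. The agents circulate on average, since they pause to probe. The constants are conservative, and the protocol has not been tested in simulation. We do not claim that the spacing bound or the speed condition in (8) is optimal. Boundaries with corners, blooms that split, and communication restricted to neighbours are not covered.
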